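\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
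\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bOmega}{\mathbf{\Omega}}\newcommand{\bTheta}{\mathbf{\Theta}}
\newcommand{\bSigma}{\mathbf{\Sigma}}\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\F}{\mathrm{F}}\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tsvd}[2]{[\![#1]\!]_{#2}}

\begin{document}

\title{The communication cost of low-rank approximation\\ on distributed architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To compute a rank-$k$ approximation of an $n\times n$ matrix stored on a square grid of $P$ processors, the standard randomized methods exchange at least of the order of $nk\sqrt P$ numbers. This article determines when that much is necessary. In the Frobenius and trace norms, a $(1+\varepsilon)$-optimal approximation with $w$ bits of precision requires $\Theta(nk(w+1/\varepsilon))$ bits of communication in total. This holds for every balanced distribution of the entries, provided that $P$ is not too large compared with $n$ and that $\varepsilon\ge P^{-1/2}$. For fixed $\varepsilon$ the cost is thus within a constant factor of the length of the answer. In the spectral norm, on the other hand, every algorithm must send $\Omega(nk\sqrt P)$ bits, whatever balanced distribution is used, once $k$ exceeds a constant. Randomized subspace iteration on the grid attains this bound up to the word length and logarithmic factors. The lower bounds restrict neither the local computations nor the number of rounds. We also show that single-view methods cannot avoid the factor $\sqrt P$ in any of the three norms.
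\end{abstract}

\section{Introduction}\label{sec:intro}

Randomized algorithms have greatly reduced the arithmetic needed for low-rank approximation~\cite{HMT,Woodruff}. On a distributed machine one must also pay for moving data. This article asks how much data has to move, when all algorithms are allowed to compete.

We write $\tsvd{\bA}{k}$ for the rank-$k$ truncated SVD of $\bA\in\R^{n\times n}$, and $\|\cdot\|_2$, $\|\cdot\|_\F$, $\|\cdot\|_*$ for the spectral, Frobenius and trace norms. Rectangular matrices can be padded with zeros. Since messages are finite, the task involves a working precision, which is an integer $w$.

\begin{definition}\label{def:problem}
Let $\xi=2,\F$ or $*$. A randomized algorithm computes an $(\varepsilon,w,k)$ approximation in the norm $\|\cdot\|_\xi$ if, for every $\bA$ with $\|\bA\|_\F\le1$, it returns with probability at least $2/3$ a matrix $\bB$ of rank at most $k$ such that
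\begin{equation}\label{eq:goal}
\|\bA-\bB\|_\xi\le(1+\varepsilon)\|\bA-\tsvd{\bA}{k}\|_\xi+2^{-w}.
\end{equation}
\end{definition}

Our starting point is the work of Balabanov, Beaup\`ere, Grigori and Lederer~\cite{BBGL}. They study the randomized SVD, the Nystr\"om method and the single-view method of~\cite{TYUC} in these three norms, for a matrix stored on a square grid of processors. Their block subsampled randomized Hadamard transform makes the local part of a sketch $\bA\bOmega^\T$ cheap, and their scaling tests show the reduction of the local results taking over as processors are added. For a sketch with $l\ge k$ columns, each of the $P$ processors contributes $nl/\sqrt P$ numbers to this reduction, so $nl\sqrt P$ numbers are sent in all. Better block embeddings~\cite{MG} decrease $l$ but leave the factor $\sqrt P$ in place. The answer itself consists of only $2nk$ numbers.

The factor $\sqrt P$ is familiar from the lower bounds for matrix multiplication and matrix factorizations~\cite{ITT,BDHS}, and this theory has recently been extended to dense sketches and the Nystr\"om method~\cite{AlDaas}. These bounds concern algorithms that carry out a prescribed set of scalar multiplications. They do not apply to an arbitrary method for achieving~\eqref{eq:goal}.

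Arbitrary methods are considered in the literature on distributed principal component analysis, mostly for the Frobenius norm. If $\bA$ is a sum of $P$ matrices held by different machines, then $\mathcal O(Pnk)+P\,\mathrm{poly}(k/\varepsilon)$ words suffice~\cite{KVW,BWZ}. The matching lower bounds use either this additive splitting of the entries or the requirement that all machines learn the answer. Closest to our upper bound is a result of Ghadiri et al.~\cite{Ghadiri} for machines that hold \emph{whole rows}. Its leading term is $nk\,\mathrm{poly}(1/\varepsilon)$ words up to logarithmic factors, with no factor $P$. On a grid no processor holds a whole row or column, and we know of no earlier determination of the cost in any of the three norms.

Section~\ref{sec:model} fixes the model and states the main theorem. Section~\ref{sec:alg} presents the optimal algorithm for the Frobenius and trace norms, and shows that it has no single-view counterpart. Section~\ref{sec:load} discusses the cost per processor. The proof of the main theorem is completed in Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} lists what remains open.

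\subsection*{Contributions}

For the Frobenius and trace norms we find the number of bits up to a constant factor, for every balanced distribution of the entries. It is $nk(w+1/\varepsilon)$. The number of processors does not appear, and $1/\varepsilon$ is added to the word length rather than multiplied by it. A lower bound of order $nk/\varepsilon$ was known for one-pass streaming~\cite{CW}, whereas ours allows any number of rounds. For the spectral norm we prove a lower bound of order $nk\sqrt P$. To our knowledge it is the first bound of this order for low-rank approximation that makes no assumption on the algorithm. Among the Schatten norms $\|\cdot\|_{S_q}$, the cost at fixed accuracy is independent of $P$ exactly when $q\le2$.

Several ingredients come from elsewhere. Achlioptas and McSherry~\cite{AM} treated quantization as noise that a truncated SVD removes. Our outer iteration is a form of singular value projection~\cite{JMD}. Encoding a vector for a receiver who already knows it approximately is the problem of Wyner and Ziv~\cite{WZ}, and has been used for distributed mean estimation~\cite{Davies,MST}. The information inequality behind our lower bounds is a variant of those in~\cite{BGMNW,BHO}. What we add is an allocation of bits that makes the noise level independent of the distribution of the entries, an analysis of truncation that yields $1/\varepsilon$ instead of $1/\varepsilon^2$, and a family of hard matrices adapted to any given distribution.

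\section{The communication cost}\label{sec:model}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, $n$ exceeds an absolute constant, and $p=\sqrt P$.

A \emph{layout} assigns each of the $n^2$ positions of the matrix to exactly one of $P$ processors. It is \emph{balanced} if no processor has more than $4n^2/P$ positions. The main example is the \emph{grid}, where $p$ is an integer dividing $n$ and processor $(i,j)$ holds the $(i,j)$-th block of size $r\times r$, with $r=n/p$. In addition there is a \emph{master}, which holds no entries and must produce the answer. Remark~\ref{rem:output} treats answers that are left distributed.

All parties share a random seed, and local computation is exact and free. The \emph{cost} of a protocol is the largest total number of bits that it sends. Our upper bounds use only messages between the master and one processor, and each message is charged separately. Our lower bounds hold even if every bit is heard by everybody. Formally, for each value of the seed, a protocol of cost $B$ is then a binary tree of depth at most $B$. At each inner node one processor chooses the branch as a measurable function of its own entries, and each leaf carries an answer. The leaf that is reached is called the \emph{transcript}.

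For a given layout, let $\mathcal C_\xi$ be the least cost of an $(\varepsilon,w,k)$ approximation in the norm $\|\cdot\|_\xi$. We assume that
\begin{equation}\label{eq:regime}
w\ge\log_2n\qquad\text{and}\qquad Pw\log_2n\le nk.
\end{equation}
The second condition says that the answer is long enough to pay for $\log_2 n$ words from every processor.

\begin{theorem}[Main Theorem]\label{thm:main}
Let the layout be balanced. Assume \eqref{eq:regime}, $k\le n/\sqrt P$ and $1/\sqrt P\le\varepsilon\le1$.
\begin{enumerate}
\item[(a)] For $\xi=\F$ and for $\xi=*$,
\[
c\,nk\,(w+1/\varepsilon)\le\mathcal C_\xi\le C\,nk\,(w+1/\varepsilon).
\]
\item[(b)] If $k\ge C$, or if the layout is the grid, then
\[
\mathcal C_2\ge c\,nk\,(w+\sqrt P).
\]
On the grid, $\mathcal C_2\le C\,nk\sqrt P\,w\,\varepsilon^{-2}\log^2n$.
\end{enumerate}
\end{theorem}

On the grid, the condition $k\le n/\sqrt P$ means that the rank does not exceed the block size. The upper bound in (a) does not need balance, and one output serves both norms. The lower bound in (b) persists when $1+\varepsilon$ is replaced by any constant. The proof is given in Section~\ref{sec:proof}, after the algorithms.

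\section{Low-rank approximation from noisy observations}\label{sec:alg}

In this section the layout is arbitrary unless stated otherwise, $\|\bA\|_\F\le1$, $k\le n$, and \eqref{eq:regime} holds. In particular $P\le n^2$ and $w\le n^2$. Put $\omega=4^{-w}$.

The master keeps an approximation $\bB$ and never sends it to the processors, since on the grid this alone would cost $nk\sqrt P$ numbers. It uses $\bB$ only to decode their messages. We show that it can observe $\bA$ through entrywise noise of size $\nu$ for about $\|\bA-\bB\|_\F^2/\nu^2$ bits. This price is a sum over the entries, so it does not depend on who holds them. Truncating the observation improves $\bB$, and the next observation is then more precise for the same price.

\subsection{Observing a distributed matrix}

We begin with one processor. Let $m_0=\lceil20\ln n\rceil$.

\begin{lemma}\label{lem:block}
Suppose that a processor holds a vector $x$ and the master holds a vector $\hat x$. Suppose that both know $\nu>0$ and a positive multiple $m$ of $m_0$ with $\|x-\hat x\|_2\le\nu\sqrt m$. After one message of $6m$ bits the master can form a vector $y$ with the following property. There is an event $\mathcal G$ of probability at least $1-mn^{-10}$ such that
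\begin{equation}\label{eq:mgf}
\E\big[1_{\mathcal G}\,e^{\langle y-x,z\rangle}\big]\le e^{C\nu^2\|z\|_2^2}\qquad\text{for all vectors }z.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=\nu\sqrt m$. Draw from the seed a standard Gaussian matrix $\bG$ with $m$ rows and a uniform vector $u\in[0,1)^m$. Define
\[
\phi(x)=\lfloor\bG x/\Delta+u\rfloor,\qquad b=\phi(x)-\phi(\hat x)\in\mathbb Z^m,
\]
with the floor taken entrywise. Write $x-\hat x=\rho e$, where $e$ is a unit vector and $0\le\rho\le\Delta$, and put $g=\bG e$. The fractional part $u'$ of $\bG\hat x/\Delta+u$ is uniform and independent of $\bG$, and $b=\lfloor\rho g/\Delta+u'\rfloor$. Hence
\begin{equation}\label{eq:b}
\E[b\mid\bG]=\bG(x-\hat x)/\Delta,\qquad|b_i|\le|g_i|+1,
\end{equation}
and the pair $(b,g)$ is independent of $\bG'=\bG(\bI-ee^\T)$.

Split the $m$ coordinates into groups of size $m_0$. For each group, the processor sends a hash of its part of $\phi(x)$, consisting of $6m_0$ random parities of a binary encoding. Except with probability $e^{-m_0/2}$, the part of $g$ in a group has norm at most $2\sqrt{m_0}$. The part of $b$ then has $\ell_1$-norm at most $3m_0$. There are at most $2^{m_0}\binom{4m_0}{m_0}\le2^{5m_0}$ integer vectors with this property. The master adds each of them to its part of $\phi(\hat x)$ and keeps one whose hash agrees, or zero if there is none. A false agreement occurs with probability at most $2^{-m_0}$.

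Let $\mathcal G$ be the event that neither failure occurs in any group. Its probability is at least $1-2(m/m_0)e^{-m_0/2}\ge1-mn^{-10}$. On $\mathcal G$ we have $\|g\|_2\le2\sqrt m$, and the master knows $b$ and sets $y=\hat x+\frac\Delta m\bG^\T b$.

Put $X=\langle\frac\Delta m\bG^\T b-\rho e,z\rangle$, which equals $\langle y-x,z\rangle$ on $\mathcal G$. By~\eqref{eq:b}, $X$ is the sum of the $m$ independent variables $\frac\Delta m b_i(\bG z)_i$ after centering. Each is a product of two sub-Gaussian variables, and so has sub-exponential norm at most $C\nu\|z\|_2/\sqrt m$. Thus there is a constant $c_0>0$ such that $\E e^X\le e^{C\nu^2\|z\|_2^2}$ whenever $\nu\|z\|_2\le c_0\sqrt m$; see~\cite[Section 2.7]{Vershynin}.

If $\nu\|z\|_2>c_0\sqrt m$, write
\[
X=\Big(\frac\Delta m\langle b,g\rangle-\rho\Big)\langle e,z\rangle+\frac\Delta m\langle b,\bG'z\rangle,
\]
and condition on a pair $(b,g)$ with $\|g\|_2\le2\sqrt m$. Then $\|b\|_2\le3\sqrt m$. The first term is at most $7\Delta\|z\|_2\le7c_0^{-1}\nu^2\|z\|_2^2$. The second is a centered Gaussian variable of variance at most $9\nu^2\|z\|_2^2$. This gives~\eqref{eq:mgf} in the remaining case.
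\end{proof}

To obtain the same $\nu$ at all processors, each must send a number of bits proportional to its share of the squared residual.

\begin{proposition}\label{prop:observe}
Let $k\le j\le4n$. There is a protocol $\textsc{Observe}(\bB,j)$, with three rounds and cost $\mathcal O(nj)$, in which the master starts from a matrix $\bB$ and obtains a matrix $\bY$ with the following property. If $\rho=\|\bA-\bB\|_\F\le2$, then for any fixed $\bU,\bV\in\R^{n\times t}$ with orthonormal columns,
\begin{equation}\label{eq:observe}
\|\bU^\T(\bY-\bA)\bV\|_2\le\frac{\rho+\omega}{200}\sqrt{\frac t{nj}}
\end{equation}
with probability at least $1-e^{-5t}-n^{-5}$.
\end{proposition}

\begin{proof}
Let $x_a$ and $\hat x_a$ list the entries of $\bA$ and $\bB$ in the positions of processor $a$. Put $\rho_a=\|x_a-\hat x_a\|_2$, so that $\sum_a\rho_a^2=\rho^2$.

In the first round, processor $a$ sends $\bOmega_ax_a$ up to a Euclidean error $\omega/n$, where $\bOmega_a$ is a rescaled Rademacher matrix with $\mathcal O(\log n)$ rows. The entries of $\bOmega_ax_a$ are bounded by $n$, so this takes $\mathcal O(w\log n)$ bits per processor. By the Johnson--Lindenstrauss lemma, $\rho_a/2\le\|\bOmega_a(x_a-\hat x_a)\|_2\le3\rho_a/2$ for all $a$, except with probability $n^{-6}$. The master subtracts $\bOmega_a\hat x_a$, takes the norm, adds $\omega/n$ and doubles the result. It thereby obtains numbers $\bar\rho_a\ge2\omega/n$ with
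\begin{equation}\label{eq:estimates}
\rho_a\le\bar\rho_a\le3\rho_a+4\omega/n,\qquad\bar\rho:=\Big(\sum_a\bar\rho_a^2\Big)^{1/2}\le3\rho+4\omega\le10 .
\end{equation}
If $\bar\rho>10$, it stops and sets $\bY=0$.

Let $M=K^2nj$, where $K\ge1$ is a constant chosen below. The master takes the power of two $\nu\in[\bar\rho/\sqrt M,2\bar\rho/\sqrt M)$ and puts $m_a=m_0\lceil\bar\rho_a^2/(m_0\nu^2)\rceil$. In the second round it sends $\nu$ and $m_a$ to processor $a$, using $\mathcal O(w)$ bits. In the third round the processors apply Lemma~\ref{lem:block} with independent randomness, and the master assembles the resulting vectors into $\bY$. We always have $\sum_am_a\le M+Pm_0$, so by~\eqref{eq:regime} the cost is $\mathcal O(nj)$.

Condition on a first round for which \eqref{eq:estimates} holds, and let $\mathcal G$ be the intersection of the events from Lemma~\ref{lem:block}. It fails with probability at most $n^{-6}$. By independence,
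\[
\E\big[1_{\mathcal G}\,e^{\langle\bY-\bA,\bZ\rangle}\big]\le e^{C\nu^2\|\bZ\|_\F^2}\qquad\text{for all }\bZ\in\R^{n\times n}.
\]
Apply the Chernoff bound in the directions $\bU uv^\T\bV^\T$, where $u$ and $v$ run over a $\frac14$-net of the unit sphere of $\R^t$ with at most $9^t$ points. It shows that the probability that $\mathcal G$ holds and $\|\bU^\T(\bY-\bA)\bV\|_2>C_1\nu\sqrt t$ is at most $e^{-5t}$, where $C_1\ge1$ does not depend on $K$. Since $\nu\le8(\rho+\omega)/\sqrt M$, it remains to take $K=1600C_1$.
\end{proof}

\subsection{Truncation of a noisy matrix}

The noise $\bY-\bA$ has full rank and may be much larger than $\bA$ in the Frobenius norm. The next lemma shows that only its spectral norm matters after truncation. Related estimates appear in~\cite{AM,DWS}.

\begin{lemma}\label{lem:trunc}
Let $\bY=\bA+\bN$. For $1\le q\le\infty$ and $1\le j\le n$,
\[
\|\bA-\tsvd{\bY}{j}\|_{S_q}\le\|\bA-\tsvd{\bA}{j}\|_{S_q}+5j^{1/q}\|\bN\|_2 .
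\]
\end{lemma}

\begin{proof}
Let $\eta=\|\bN\|_2$ and $\tsvd{\bY}{j}=\bU\bSigma\bV^\T$, and put $\bR=(\bI-\bU\bU^\T)\bA(\bI-\bV\bV^\T)$. Then
\[
\bA-\tsvd{\bY}{j}-\bR=-\bU\bU^\T\bN-(\bI-\bU\bU^\T)\bN\bV\bV^\T,
\]
and the right-hand side has $S_q$-norm at most $2j^{1/q}\eta$. Also $\|\bR\|_2\le\|\bY-\tsvd{\bY}{j}\|_2+\eta$. Therefore the matrix $\bA'=\bU(\bSigma+\eta\bI)\bV^\T+\bR$ has best rank-$j$ error $\|\bR\|_{S_q}$. Since $\|\bA-\bA'\|_{S_q}\le3j^{1/q}\eta$, we get $\|\bR\|_{S_q}\le\|\bA-\tsvd{\bA}{j}\|_{S_q}+3j^{1/q}\eta$. The triangle inequality finishes the proof.
\end{proof}

For $j>n$ we put $\tsvd{\bY}{j}=\bY$, and the lemma remains true. In the Frobenius norm it would lead to the cost $nk/\varepsilon^2$. To do better, we use that the noise is smaller on the leading singular subspaces of $\bA$ than on the whole space.

\begin{lemma}\label{lem:frob}
Suppose that $\tau=\|\bA-\tsvd{\bA}{k}\|_\F>0$. Let $t$ be the number of singular values of $\bA$ greater than $\sigma_{k+1}/2$, and let $\bU,\bV\in\R^{n\times t}$ contain the corresponding singular vectors. If $\|\bN\|_2\le\mu\sqrt n$ and $\|\bU^\T\bN\bV\|_2\le\mu\sqrt t$, then
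\[
\|\bA-\tsvd{\bA+\bN}{k}\|_\F^2\le\tau^2+49kn\mu^2+46k\mu\tau .
\]
\end{lemma}

\begin{proof}
Put $\bB=\tsvd{\bA+\bN}{k}$, $\bD=\bB-\tsvd{\bA}{k}$ and $\mathcal E=\|\bA-\bB\|_\F^2-\tau^2\ge0$. Since $\bB$ is at least as close to $\bA+\bN$ as $\tsvd{\bA}{k}$ is,
\begin{equation}\label{eq:basic}
\mathcal E\le2\langle\bN,\bD\rangle .
\end{equation}
Let $\mathcal P\bX=\bU\bU^\T\bX\bV\bV^\T$, which is an orthogonal projector on matrices, and let $\bR=\bA-\mathcal P\bA$.

We first bound the part of $\bD$ outside the range of $\mathcal P$. As $2\|\bR\|_2\le\sigma_{k+1}$, the matrix $\tsvd{\bA}{k}$ is also a best rank-$k$ approximation of $\bA+\bR$. Comparing it with $\bB$ gives $\mathcal E\ge2\langle\bR,\bB\rangle$. Moreover $\mathcal P\bB$ has rank at most $k$, so
\[
\|\bA-\bB\|_\F^2=\|\mathcal P\bA-\mathcal P\bB\|_\F^2+\|\bR-(\bB-\mathcal P\bB)\|_\F^2\ge\tau^2-2\langle\bR,\bB\rangle+\|\bB-\mathcal P\bB\|_\F^2 .
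\]
The two inequalities together yield
\begin{equation}\label{eq:outside}
\|\bD-\mathcal P\bD\|_\F^2=\|\bB-\mathcal P\bB\|_\F^2\le2\mathcal E .
\end{equation}

Next let $\gamma=\min(\tau,\sqrt{2k}\,\sigma_{k+1})$. Since $\bD$ has rank at most $2k$,
\[
\|\bD\|_\F^2=\mathcal E+2\langle\bA-\tsvd{\bA}{k},\bD\rangle\le\mathcal E+2\gamma\|\bD\|_\F ,
\]
and so $\|\bD\|_\F\le\sqrt{\mathcal E}+2\gamma$. From $t\le k+4\tau^2/\sigma_{k+1}^2$ we get $\gamma\sqrt t\le4\sqrt k\,\tau$.

Both $\mathcal P\bD$ and $\bD-\mathcal P\bD=\bB-\mathcal P\bB$ have rank at most $2k$. Hence \eqref{eq:basic} and \eqref{eq:outside} give
\[
\mathcal E\le2\sqrt{2k}\,\mu\big(\sqrt t\,\|\bD\|_\F+\sqrt{2n\mathcal E}\big)\le7\mu\sqrt{kn\mathcal E}+23k\mu\tau .
\]
The claim follows from $7\mu\sqrt{kn\mathcal E}\le(\mathcal E+49kn\mu^2)/2$.
\end{proof}

\subsection{The algorithm and its accuracy}

Algorithm~\ref{alg:main} has three stages. The first brings the residual down to the level of the optimal error and accounts for the term $nkw$. The second raises the rank of $\bB$, which is needed for the trace norm. The third makes the observation from which the answer is taken. Every call to \textsc{Observe} uses fresh randomness.

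\begin{algorithm}[ht]
\caption{Low-rank approximation from noisy observations}\label{alg:main}
\begin{algorithmic}[1]
\Require $\bA$ in any layout, the target rank $k$, the accuracy $\varepsilon$, the precision $w$.
\State Let $l$ be the smallest of $k,2k,4k,\dots$ with $l\ge k/\varepsilon$. Set $\bB=0$.
\State Repeat $w$ times: $\bB\gets\tsvd{\textsc{Observe}(\bB,2k)}{2k}$.
\State For $j=4k,8k,\dots$ while $j\le2l$: $\bB\gets\tsvd{\textsc{Observe}(\bB,j)}{j}$.
\State Output $\tsvd{\textsc{Observe}(\bB,l)}{k}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:regime} and $k/n\le\varepsilon\le1$. For every layout, Algorithm~\ref{alg:main} uses $\mathcal O(w)$ rounds and $\mathcal O(nk(w+1/\varepsilon))$ bits. With probability at least $0.99$ its output satisfies~\eqref{eq:goal} for both $\xi=\F$ and $\xi=*$. On the same event it satisfies~\eqref{eq:goal} in every norm $S_q$, $1\le q\le2$, with $\varepsilon^{1/q}$ in place of $\varepsilon$.
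\end{theorem}

\begin{proof}
We have $l\le2k/\varepsilon\le2n$. The cost is $\mathcal O(nkw)$ in step 2 and $\mathcal O(nl)$ in steps 3 and 4. There are $\mathcal O(w)=\mathcal O(n^2)$ calls. We may therefore assume that \eqref{eq:observe} holds with $t=n$ in each call that starts with $\rho\le2$, at the price of a failure probability $\mathcal O(n^{-3})$.

By Lemma~\ref{lem:trunc} with $q=2$, a step of rank $j$ changes $\rho=\|\bA-\bB\|_\F$ into
\begin{equation}\label{eq:recursion}
\rho'\le\|\bA-\tsvd{\bA}{j}\|_\F+(\rho+\omega)/4 .
\end{equation}
Initially $\rho\le1$, so $\rho\le2$ throughout.

Fix $q\in[1,2]$ and let $\tau_q=\|\bA-\tsvd{\bA}{k}\|_{S_q}$. For $2k\le j\le n$ we have $\sigma_j\le(j/2)^{-1/q}\tau_q$ and $\sum_{i>j}\sigma_i^2\le\sigma_j^{2-q}\tau_q^q$. Thus, for all $j\ge2k$,
\[
\|\bA-\tsvd{\bA}{j}\|_\F\le\beta_j:=(j/2)^{1/2-1/q}\tau_q .
\]
By~\eqref{eq:recursion}, step 2 ends with $\rho+\omega\le\frac43(\beta_{2k}+\omega)+2\cdot4^{-w}\le2\beta_{2k}+4\omega$. Since $\beta_{j/2}\le\sqrt2\beta_j$, the bound $\rho+\omega\le2\beta_j+4\omega$ is preserved in step 3. The last call therefore starts with
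\begin{equation}\label{eq:last}
\rho+\omega\le2\,l^{1/2-1/q}\tau_q+4\omega .
\end{equation}
By \eqref{eq:observe} and Lemma~\ref{lem:trunc}, the error of the output in $S_q$ is at most
\[
\tau_q+5k^{1/q}\frac{\rho+\omega}{200\sqrt l}\le\big(1+(k/l)^{1/q}\big)\tau_q+\sqrt k\,\omega\le(1+\varepsilon^{1/q})\tau_q+2^{-w}.
\]
This proves the last assertion, and $q=1$ is the trace norm.

For the Frobenius norm let $\tau=\tau_2$. The case $\tau=0$ is already covered. Otherwise apply \eqref{eq:observe} in the last call also to the matrices $\bU,\bV$ of Lemma~\ref{lem:frob}. Here $t\ge2$, so this fails with probability at most $e^{-10}+n^{-5}$. By \eqref{eq:last} with $q=2$, the lemma applies with $\mu=(\tau+\omega)/(50\sqrt{nl})$. Since $k/l\le\varepsilon$ and $k/n\le\varepsilon$,
\[
49kn\mu^2+46k\mu\tau\le\Big(\frac{49}{2500}\,\frac kl+\frac{46}{50}\,\frac k{\sqrt{nl}}\Big)(\tau+\omega)^2\le\varepsilon(\tau+\omega)^2 .
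\]
The error is thus at most $(1+\varepsilon)(\tau+\omega)\le(1+\varepsilon)\tau+2^{-w}$.
\end{proof}

\begin{remark}
The search in Lemma~\ref{lem:block} runs over $n^{\mathcal O(1)}$ candidates. It can be avoided by sending the entries of $\phi(x)$ modulo an integer just above $6\sqrt{m_0}$, which determines $b$ on the good event. This multiplies the cost by $\mathcal O(\log\log n)$.
\end{remark}

\subsection{Single-view approximation}

In a single-view method, such as Algorithm 3 of~\cite{BBGL}, what a processor contributes depends only on its block and on the seed. Such a method cannot avoid the factor $\sqrt P$, even if its messages are nonlinear and have variable length.

\begin{proposition}\label{prop:oneround}
Let the layout be the grid, $k\le r$ and $w\ge2\log_2n$. Suppose that every processor sends one message to the master and receives nothing. Then an $(\varepsilon,w,k)$ approximation in any of the three norms costs at least $c\,nk\sqrt P\,w$ bits.
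\end{proposition}

\begin{proof}
Let $\bX$ be uniform in the Frobenius ball of radius $1/p$ in $\R^{r\times k}$. Give the block $[\bX\ 0]$ to one processor and zero blocks to the others. The input has rank at most $k$. So with probability at least $2/3$ the master recovers $\bX$ from the message of this processor, up to a Frobenius error $\sqrt k\,2^{-w}\le2^{-w/2}/p$. For a fixed seed, one message can serve at most a fraction $2^{-rkw/2}$ of the ball. The messages shorter than $rkw/2-3$ bits together serve at most a quarter of it. The expected length of the message is therefore at least $c\,rkw$.

Now give $[\bX\ 0]$ to all processors. This input has Frobenius norm at most $1$, and each processor sends what it would send if it were the only one holding $[\bX\ 0]$. The expected total is at least $c\,Prkw=c\,nk\sqrt P\,w$.
\end{proof}

\section{Cost per processor}\label{sec:load}

Algorithm~\ref{alg:main} minimizes the total volume, but all its traffic passes through the master. For the Frobenius norm the saving can also be spread over the processors, with a worse dependence on the other parameters. In this section messages consist of real numbers, $P\le n$, and the rows and columns of $\bA$ are permuted uniformly at random before the matrix is placed on the grid.

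The method combines the adaptive sampling of~\cite{FKV,DRVW} with the core sketch of~\cite{TYUC,BBGL}. It keeps an approximation $\bX\bY^\T$, initially zero, whose $n\times k$ factors are distributed evenly by rows over all $P$ processors. Let $\bE=\bA-\bX\bY^\T$. Unless $\bE=0$, one step consists of the following operations.
\begin{enumerate}
\item Estimate the norms of the rows and columns of $\bE$ from products with $\mathcal O(\log n)$ Gaussian vectors. Draw $l$ rows and $l$ columns independently, with probabilities proportional to the squared estimates.
\item Append the chosen columns of $\bA$ to $\bX$, and the transposed chosen rows to $\bY$. Call the results $\bar\bX$ and $\bar\bY$.
\item Draw rescaled Gaussian matrices $\bPhi,\bPsi\in\R^{s\times n}$, and form $\bPhi\bA\bPsi^\T$, $\bPhi\bar\bX$ and $\bPsi\bar\bY$ on all processors. Minimize $\|\bPhi(\bA-\bar\bX\bZ_1\bZ_2^\T\bar\bY^\T)\bPsi^\T\|_\F$ locally over $\bZ_1,\bZ_2$ with $k$ columns. Set $\bX=\bar\bX\bZ_1$ and $\bY=\bar\bY\bZ_2$.
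\end{enumerate}

\begin{proposition}\label{prop:load}
Let $0<\varepsilon\le1$, $l=\lceil Ck/\varepsilon^2\rceil$, $s=\lceil C(l+\log n)/\varepsilon^2\rceil\le n$ and $1\le T\le n$. With probability at least $2/3$, after $T$ steps
\[
\|\bA-\bX\bY^\T\|_\F\le(1+\varepsilon)\|\bA-\tsvd{\bA}{k}\|_\F+2^{-T}\|\bA\|_\F ,
\]
and in each step every processor sends and receives $\mathcal O\big(nl/P+n\log n/\sqrt P+s^2\big)$ numbers.
\end{proposition}

\begin{proof}
With reductions along binary trees, operations 1 and 3 cost $\mathcal O(r\log n+s^2)$ numbers per processor. The chosen indices are independent of the permutations. So, except with probability $n^{-3}$, each block row and each block column contains $\mathcal O(l/p+\log n)$ distinct chosen indices. In operation 2 a processor then sends $\mathcal O(r(l/p+\log n))$ numbers and receives $\mathcal O(nl/P)$.

Let $\gamma=\varepsilon/16$, $\tau=\|\bA-\tsvd{\bA}{k}\|_\F$ and $\rho=\|\bE\|_\F$. Except with probability $n^{-3}$, each sampling probability is at least half the share of that row or column in $\rho^2$. Condition on this event. Let $\bS$ be the column sampling matrix, rescaled so that $\E[\bE\bS\bS^\T]=\bE$, and let $\bV_k$ contain the leading right singular vectors of $\bA$. Summing the variances of the $l$ samples gives $\E\|\bE\bV_k-\bE\bS\bS^\T\bV_k\|_\F^2\le2k\rho^2/l$. The projector $\bPi_1$ onto the range of $\bar\bX$ fixes both $\bX$ and $\bE\bS$. Hence $\E\|(\bI-\bPi_1)\tsvd{\bA}{k}\|_\F\le\gamma\rho/2$. The same holds on the right for the projector $\bPi_2$ onto the range of $\bar\bY$. So the candidate $\bPi_1\tsvd{\bA}{k}\bPi_2$ has expected error at most $\tau+\gamma\rho$.

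Consider the $n$ subspaces spanned by the range of $\bar\bY$ and one row of $\bA$, and the $s$ subspaces spanned by the range of $\bar\bX$ and one column of $\bA\bPsi^\T$. Except with probability $n^{-3}$, $\bPsi$ preserves norms within $1\pm\gamma/10$ on all of the former, and $\bPhi$ on all of the latter. Operation 3 is then optimal within a factor $1+\gamma$.

Let $x_i$ be $\rho-\tau\ge0$ after $i$ steps, set to zero once one of these embedding or estimation failures has occurred. We have shown that $\E x_{i+1}\le3\gamma\tau+2\gamma\,\E x_i$. Thus $\E x_T\le4\gamma\tau+8^{-T}\|\bA\|_\F$, and Markov's inequality with the factor $4$ completes the proof.
\end{proof}

For fixed $\varepsilon$, a step costs $\mathcal O(nk/P+n\log n/\sqrt P+k^2)$ numbers per processor. A single dense sketch costs at least $nk/\sqrt P$.

\section{Proof of the main theorem}\label{sec:proof}

The upper bound in (a) is Theorem~\ref{thm:upper}, since $\varepsilon\ge1/p\ge k/n$. Most of this section concerns the lower bounds, and we first describe the idea. We hide a matrix $\bTheta$ with about $nk$ independent entries in Gaussian noise, in such a way that a typical entry is seen weakly by about $h$ different processors. The combined signal stands above the noise, so a good approximation must reveal much of $\bTheta$. Each processor sees so little, however, that one transmitted bit carries only about $1/h$ bits of information on $\bTheta$. The norm decides how large $h$ can be. The noise has rank about $kh$, which in the Frobenius and trace norms would make the signal negligible if $h\gg1/\varepsilon$. The spectral norm is insensitive to this rank, and there $h$ is limited only by the layout, at about $\sqrt P$.

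From now on the layout is balanced, $w\ge\log_2n$ and $k\le n/p$. We write $\|\cdot\|_{(d)}$ for the sum of the $d$ largest singular values.

\begin{lemma}\label{lem:output}
In any Schatten norm, and with any factor in place of $1+\varepsilon$, achieving \eqref{eq:goal} costs at least $nkw/4$ bits.
\end{lemma}

\begin{proof}
Let $\bA$ be uniform in the Frobenius unit ball of the matrices supported on the first $k$ columns. A correct answer determines these columns up to $\sqrt k\,2^{-w}\le2^{-w/2}$ in the Frobenius norm. Comparing volumes for the best seed gives $2^B2^{-nkw/2}\ge2/3$.
\end{proof}

The next lemma limits what a transcript can reveal about a weak signal. It combines a bound on Fisher information as in~\cite{BHO} with the logarithmic Sobolev inequality, used as in~\cite{ALPC}; see also~\cite{BGMNW}. We give the short proof of the form that we need. Mutual information is measured in nats.

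\begin{lemma}\label{lem:info}
Let $\vartheta,z_1,\dots,z_P$ be independent standard Gaussian vectors. Suppose that processor $a$ holds $\bM_a\vartheta+z_a$, where the $\bM_a$ are fixed matrices with $\|\bM_a\|_2\le\lambda$. The transcript $\mathcal T$ of a deterministic protocol of cost $B$ satisfies $I(\vartheta;\mathcal T)\le\lambda^2B\ln2$.
\end{lemma}

\begin{proof}
The inputs that lead to a leaf $y$ form a product set $R_1\times\dots\times R_P$. We discard the leaves for which it has measure zero. For the others,
\[
f_y(\vartheta)=\Prob(\mathcal T=y\mid\vartheta)=\prod_a\Prob(\bM_a\vartheta+z_a\in R_a\mid\vartheta)
\]
is smooth and positive. Differentiating the Gaussian densities gives
\[
\nabla\ln f_y(\vartheta)=\sum_a\bM_a^\T\mu_a(y),\qquad\mu_a(y)=\E[z_a\mid\vartheta,\mathcal T=y].
\]
Fix $\vartheta$. The $z_a$ remain independent given $\mathcal T$, because we condition on a product set. Hence for $a\ne a'$,
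\[
\E\langle\bM_a^\T\mu_a(\mathcal T),\bM_{a'}^\T\mu_{a'}(\mathcal T)\rangle=\E\langle\bM_a^\T z_a,\bM_{a'}^\T z_{a'}\rangle=0 .
\]
Let $\mu$ and $z$ be the concatenations of the $\mu_a(y)$ and of the $z_a$. By Jensen's inequality,
\[
e^{\|\mu\|_2^2}\le\E\big[e^{\langle\mu,z\rangle}\mid\mathcal T=y\big]\le e^{\|\mu\|_2^2/2}/f_y(\vartheta),
\]
so $\|\mu\|_2^2\le2\ln(1/f_y(\vartheta))$. There are at most $2^B$ leaves. Therefore, for every $\vartheta$,
\begin{equation}\label{eq:fisher}
\sum_yf_y\|\nabla\ln f_y\|_2^2=\sum_yf_y\sum_a\|\bM_a^\T\mu_a(y)\|_2^2\le2\lambda^2\sum_yf_y\ln\frac1{f_y}\le2\lambda^2B\ln2 .
\end{equation}
The Gaussian logarithmic Sobolev inequality~\cite{Gross} states that $\E[f\ln(f/\E f)]\le\frac12\E[f\|\nabla\ln f\|_2^2]$. Apply it to each $f_y$ and sum over $y$. The left-hand sides add up to $I(\vartheta;\mathcal T)$, and \eqref{eq:fisher} bounds the sum of the right-hand sides.
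\end{proof}

We next show that every balanced layout splits many rows, or many columns, among many processors. The counting step is of the Loomis--Whitney type used in~\cite{ITT}. Since the problem is invariant under transposition, we may exchange rows and columns.

\begin{lemma}\label{lem:layout}
Let $1\le d\le k$ and $1\le h\le p/16$ be integers. After a transposition if necessary, there are disjoint sets $J_1,\dots,J_d$ of $h$ columns each, and subsets $J_{is}\subseteq J_s$ for $1\le i\le n$, with the following properties. For every pair $(i,s)$, the positions $(i,j)$ with $j\in J_{is}$ belong to distinct processors. Moreover,
\[
\sum_{i,s}|J_{is}|\ge ndh/4 .
\]
On the grid one can take $J_{is}=J_s$ for all $i$.
\end{lemma}

\begin{proof}
Let $\bar r=2n/p$, so that processor $a$ has $n_a\le\bar r^2$ positions. Call a row or a column heavy for $a$ if it contains more than $2\bar r$ of them. There are at most $n_a/(2\bar r)$ heavy rows, and at most as many heavy columns. Thus at most $n_a^2/(4\bar r^2)\le n_a/4$ positions of $a$ lie in both a heavy row and a heavy column. After a transposition if necessary, at least $3n^2/8$ positions lie in a row that is not heavy for their owner. Call these positions light.

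Choose the disjoint sets $J_s$ uniformly at random, which is possible as $dh\le kp\le n$. Let $J_{is}$ consist of those $j\in J_s$ for which the owner of $(i,j)$ has no other position in $\{i\}\times J_s$. If $(i,j)$ is light, then given $j\in J_s$, the probability that $j\notin J_{is}$ is at most $2\bar r(h-1)/(n-1)\le4h/p\le1/4$. So the expectation of $\sum|J_{is}|$ is at least $\frac38n^2\cdot\frac{dh}n\cdot\frac34>\frac14ndh$.

On the grid, let $J_s$ contain the $s$-th column of each of the first $h$ block columns.
\end{proof}

We can now define the hard matrices. Fix integers $d,h$ and a number $\theta$ with
\begin{equation}\label{eq:params}
1\le d\le k,\qquad\theta\ge1000,\qquad\theta^2\le h\le p/16,
\end{equation}
and take the sets of Lemma~\ref{lem:layout}. Let $\bTheta$ be a standard Gaussian $n\times d$ matrix. Put
\[
\bA=\bL+\bZ,\qquad L_{ij}=\begin{cases}\theta\,\Theta_{is}/\sqrt h&\text{if }j\in J_{is}\text{ for some }s,\\0&\text{otherwise.}\end{cases}
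\]
Here $\bZ$ is independent of $\bTheta$. It has independent standard Gaussian entries in the $dh$ columns of $\bigcup_sJ_s$, and zeros elsewhere. Set
\[
\sigma=\theta\sqrt n,\qquad\kappa=5\sqrt{ndh}=5\sqrt{dh}\,\sigma/\theta .
\]

\begin{lemma}\label{lem:instance}
With probability at least $0.95$,
\begin{equation}\label{eq:instance}
\|\bZ\|_2\le3\sigma/\theta,\qquad\|\bL\|_\F\le2\sqrt d\,\sigma,\qquad\|\bA\|_\F\le\kappa,\qquad\|\bL\|_{(d)}\ge d\sigma/18 .
\end{equation}
\end{lemma}

\begin{proof}
By Gaussian concentration, $\|\bZ\|_2\le3\sqrt n$, $\|\bTheta\|_2\le3\sqrt n$ and $\|\bTheta\|_\F\le2\sqrt{nd}$, except with probability $3e^{-n/2}$. The sum $\sum|J_{is}|\Theta_{is}^2$ has mean at least $ndh/4$ and variance at most $2ndh^2$. So it is at least $ndh/6$, except with probability $288/n$.

The first three bounds follow from $\|\bL\|_\F\le\theta\|\bTheta\|_\F$, $\operatorname{rank}\bZ\le dh$ and $\theta\le\sqrt h$. For the last one, let $W_{ij}=\Theta_{is}/\sqrt h$ for all $j\in J_s$, and $W_{ij}=0$ in the remaining columns. Then $\bW$ has rank at most $d$ and $\|\bW\|_2=\|\bTheta\|_2$. Consequently
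\[
3\sqrt n\,\|\bL\|_{(d)}\ge\langle\bL,\bW\rangle=\frac\theta h\sum_{i,s}|J_{is}|\Theta_{is}^2\ge\frac{\theta nd}6 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:subspace}
Suppose that on this random input a protocol of cost $B$ returns an orthogonal projector $\bPi$ of rank at most $k$, and that $\|\bPi\bL\|_\F\ge\sqrt d\,\sigma/100$ with probability at least $1/2$. Then $B\ge c\,ndh/\theta^2$.
\end{proposition}

\begin{proof}
Fix a seed for which the probability is at least $1/2$. Each entry of $\bTheta$ occurs in at most one entry held by a given processor, and each entry of $\bA$ involves at most one entry of $\bTheta$. So Lemma~\ref{lem:info} applies with $\lambda=\theta/\sqrt h$, and $I(\bTheta;\mathcal T)\le\theta^2B/h$.

Now let $\bPi$ be a fixed projector of rank at most $k$. The rows of $\bL$ are independent and centered, with expected squared norms at most $\theta^2d$. Hence $\E\|\bPi\bL\|_\F^2\le\theta^2dk$. By~\eqref{eq:params}, $k\le n/p\le n/200^2$, and so $\E\|\bPi\bL\|_\F\le\sqrt d\,\sigma/200$. The map $\bTheta\mapsto\|\bPi\bL\|_\F$ is $\theta$-Lipschitz. Gaussian concentration gives
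\[
\Prob\big(\|\bPi\bL\|_\F\ge\sqrt d\,\sigma/100\big)\le e^{-nd/80000}.
\]
The event of success thus has probability at least $1/2$ under the joint law of $(\bTheta,\mathcal T)$, and at most $e^{-nd/80000}$ under the product of the marginals. The data processing inequality yields $I(\bTheta;\mathcal T)\ge nd/160000-\ln2\ge c\,nd$.
\end{proof}

Run an approximation protocol on $\bA/\kappa$, and let $\bPi$ project onto the range of its output $\bB$. Then $(\bI-\bPi)\bA=(\bI-\bPi)(\bA-\kappa\bB)$. So with probability at least $0.95\cdot\frac23>0.6$ we have both \eqref{eq:instance} and
\begin{equation}\label{eq:success}
\|(\bI-\bPi)\bA\|_\xi\le(1+\varepsilon)\|\bA-\tsvd{\bA}{k}\|_\xi+\kappa/n .
\end{equation}
For each norm we choose $d,h,\theta$ so that these two events imply
\begin{equation}\label{eq:captured}
\|\bPi\bL\|_\F\ge\sqrt d\,\sigma/50 .
\end{equation}

\begin{proposition}\label{prop:lowerF}
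If $1/p\le\varepsilon\le1$, then $\mathcal C_\F\ge c\,nk/\varepsilon$ and $\mathcal C_*\ge c\,nk/\varepsilon$.
\end{proposition}

\begin{proof}
Take $d=k$, $\theta=1000$ and $h=\lfloor1/(16\varepsilon)\rfloor$. If $h<\theta^2$, then $1/\varepsilon$ is bounded and Lemma~\ref{lem:output} suffices. Otherwise \eqref{eq:params} holds. Assume \eqref{eq:instance} and \eqref{eq:success}. Note that $1/n\le\varepsilon$, and that
\[
\|\bA\|_{(k)}\ge k\sigma(1/18-3/\theta)\ge k\sigma/20 .
\]
For the trace norm, we use $\|\bA\|_*\le\sqrt{kh}\,\kappa$ to get
\[
\|\bPi\bA\|_*\ge\|\bA\|_*-\|(\bI-\bPi)\bA\|_*\ge\|\bA\|_{(k)}-2\varepsilon\sqrt{kh}\,\kappa\ge k\sigma\Big(\frac1{20}-\frac{10\varepsilon h}\theta\Big)\ge\frac{k\sigma}{25}.
\]
For the Frobenius norm, $\|(\bI-\bPi)\bA\|_\F\le\|\bA-\tsvd{\bA}{k}\|_\F+2\varepsilon\kappa$, and hence
\[
\|\bPi\bA\|_\F^2\ge\|\tsvd{\bA}{k}\|_\F^2-8\varepsilon\kappa^2\ge k\sigma^2\Big(\frac1{400}-\frac{200\varepsilon h}{\theta^2}\Big)\ge\frac{k\sigma^2}{625}.
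\]
In both cases $\|\bPi\bA\|_\F\ge\sqrt k\,\sigma/25$. Since $\|\bPi\bZ\|_\F\le3\sqrt k\,\sigma/\theta$, we obtain~\eqref{eq:captured}. Proposition~\ref{prop:subspace} gives $B\ge c\,nkh$.
\end{proof}

The spectral norm is the case $q=\infty$ of the following statement.

\begin{proposition}\label{prop:lowerS}
Let $2<q\le\infty$ and $\alpha\ge1$. There are constants $c_{q,\alpha},k_{q,\alpha}>0$ with the following property. If $k\ge k_{q,\alpha}$, or if the layout is the grid, then achieving \eqref{eq:goal} in the norm $S_q$, with $\alpha$ in place of $1+\varepsilon$, costs at least
\[
c_{q,\alpha}\,nk\,P^{1/2-1/q}\quad\text{bits}.
\]
\end{proposition}

\begin{proof}
Take $h=\lfloor p/16\rfloor$ and $\theta=1100\,\alpha h^{1/q}$. If $h=0$ or $h<\theta^2$, then $P$ is bounded in terms of $q$ and $\alpha$, and Lemma~\ref{lem:output} suffices. Otherwise define $c_1$ by $2\alpha c_1^{1/2-1/q}=1/100$, and take $k_{q,\alpha}=1/c_1$ and $d=\lfloor c_1k\rfloor$. On the grid take $d=k$ instead. Then \eqref{eq:params} holds.

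Assume \eqref{eq:instance}, and \eqref{eq:success} in the norm $S_q$ with the factor $\alpha$. On the grid $\bL$ has rank at most $k$. In the general case,
\[
\|\bL-\tsvd{\bL}{k}\|_{S_q}\le\sigma_{k+1}(\bL)^{1-2/q}\|\bL\|_\F^{2/q}\le k^{1/q-1/2}\|\bL\|_\F\le2(d/k)^{1/2-1/q}d^{1/q}\sigma .
\]
Either way, $\alpha\|\bL-\tsvd{\bL}{k}\|_{S_q}\le d^{1/q}\sigma/100$. We also have $\|\bZ\|_{S_q}\le3(dh)^{1/q}\sigma/\theta$ and $\kappa/n\le5\sigma/\theta$. Using $\|\bA-\tsvd{\bA}{k}\|_{S_q}\le\|\bL-\tsvd{\bL}{k}\|_{S_q}+\|\bZ\|_{S_q}$, we find
\[
\|(\bI-\bPi)\bL\|_{S_q}\le\frac{d^{1/q}\sigma}{100}+(\alpha+1)\|\bZ\|_{S_q}+\frac\kappa n\le d^{1/q}\sigma\Big(\frac1{100}+\frac{11\alpha h^{1/q}}\theta\Big)=\frac{d^{1/q}\sigma}{50}.
\]
H\"older's inequality gives $\|(\bI-\bPi)\bL\|_{(d)}\le d\sigma/50$. Therefore $\|\bPi\bL\|_{(d)}\ge d\sigma(1/18-1/50)\ge d\sigma/50$, which implies~\eqref{eq:captured}. By Proposition~\ref{prop:subspace}, $B\ge c\,nd\,h^{1-2/q}/\alpha^2$.
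\end{proof}

Lemma~\ref{lem:output}, Proposition~\ref{prop:lowerF}, and Proposition~\ref{prop:lowerS} with $q=\infty$ and $\alpha=2$ give all the lower bounds in Theorem~\ref{thm:main}.

It remains to prove the upper bound in (b), which is randomized subspace iteration with a count of bits. Round the input to a matrix $\bA'$ with $\mathcal O(w)$-bit entries and $\|\bA-\bA'\|_2\le2^{-w}/4$. Let $\bV_k$ contain its leading right singular vectors. Let $\bG$ be a standard Gaussian $n\times k$ matrix, rounded to $\mathcal O(\log n)$ bits per entry. By the standard bounds on the extreme singular values of Gaussian matrices, $\|\bG\|_2\|(\bV_k^\T\bG)^{-1}\|_2\le n^2$ with probability at least $2/3$. Let $\bPi$ project onto the range of $\bY=(\bA'\bA'^\T)^m\bA'\bG$. The deterministic estimates~\cite[Theorems 9.1 and 9.2]{HMT} give
\[
\|(\bI-\bPi)\bA'\|_2\le\big(1+\|\bG\|_2^2\|(\bV_k^\T\bG)^{-1}\|_2^2\big)^{1/(4m+2)}\sigma_{k+1}(\bA').
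\]
For a suitable $m=\mathcal O(\varepsilon^{-1}\log n)$, it follows that $\bPi\bA'$ satisfies~\eqref{eq:goal}. The master can form this matrix from $\bY$ and $\bA'^\T\bY$. These require $2m+2$ products, which we carry out exactly with numbers of $\mathcal O(mw)$ bits. In each product a processor receives and returns at most $rk$ numbers. The cost is $\mathcal O(Prk\,m^2w)$, as claimed. \qed

\begin{remark}\label{rem:output}
The bounds $c\,nk/\varepsilon$ and $c\,nk\sqrt P$ are not caused by gathering the answer. Suppose that the answer is left in SVD form, each entry of the two orthonormal factors being known only to one prescribed processor. Let $\bU\in\R^{n\times k}$ be the left factor. The processors can round its entries independently and without bias to multiples of $\gamma/\sqrt n$, and announce the result $\tilde\bU$ in unary. This takes $\mathcal O(nk/\gamma)$ bits, since $\sum|U_{ij}|\le k\sqrt n$. With probability at least $0.99$ we have $\|\bU-\tilde\bU\|_2\le C\gamma$. The projector $\tilde\bPi$ onto the range of $\tilde\bU$ then satisfies
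\[
\|\tilde\bPi\bL\|_\F\ge\|\bU^\T\tilde\bPi\bL\|_\F\ge\|\bU^\T\bL\|_\F-C\gamma\|\bL\|_\F .
\]
For a small constant $\gamma$, \eqref{eq:instance} and \eqref{eq:captured} show that Proposition~\ref{prop:subspace} applies to $\tilde\bPi$. The two bounds therefore remain valid once $1/\varepsilon$, respectively $P$, exceeds a constant. In particular, in the spectral norm the average processor must send $\Omega(nk/\sqrt P)$ bits.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

How much communication a low-rank approximation needs depends on the norm. In the Frobenius and trace norms the total volume is of order $nk(w+1/\varepsilon)$ bits for every balanced layout, and on the grid this cannot be reached with a single view of the matrix. In the spectral norm the factor $\sqrt P$ paid by subspace iteration is necessary for all algorithms and all balanced layouts. Theorem~\ref{thm:upper} and Proposition~\ref{prop:lowerS} place the transition between the two behaviours at the Frobenius norm.

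Several questions remain open. The two spectral bounds differ by a factor $w\varepsilon^{-2}\log^2n$. We have no matching upper bound for $2<q<\infty$, and no matching lower bound for $\varepsilon<1/\sqrt P$. The hard matrices are not positive semi-definite, so they say nothing about the Nystr\"om setting. Finally, the constants are large and the algorithms have not been implemented. It would be useful to have one method with both the volume of Algorithm~\ref{alg:main} and the even load of Section~\ref{sec:load}.

\end{document}
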